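# Smallest Batch Sizes for Gaussian-Kernel Quadrature: A Spectral Lower Bound Tight up to Θ(2^d)

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch methods prescribe a quadrature precision and let the number of queries vary with the target distribution. Their guarantees bound the error, but do not say whether a much smaller batch would have sufficed. We answer this question for the Gaussian kernel on $\mathbb R^d$ with convex weights. The eigenvalues of the entrywise *square root* of the kernel give a lower bound on the batch size. For every target and every tolerance, a batch at most $(2+o(1))2^d$ times larger meets the same tolerance, where $o(1)$ refers to $d\to\infty$. The factor cannot be reduced below $2^d$. For posterior covariances on a finite pool, with reward and feasibility requirements, we match the best batch up to a factor $O(2^d)$, an additive $O(2^d)$ points per past observation, and a small relaxation of the tolerance. In contrast, the linear program of Adachi et al. (2024) can need arbitrarily many times more points than necessary to certify a precision, already in one dimension.

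## 1 Introduction

Batch active learning queries several points in each round, and every point has a cost. Adachi et al. (2024) proposed AdaBatAL, which chooses the number of points by treating the batch as a quadrature rule for a target distribution. A linear program (LP) selects weighted points from a candidate pool, subject to a tolerance and a feasibility requirement. Their Proposition 1 bounds the integration error of the result. They describe the resulting choice of batch size as a heuristic.

This raises the question of how small a batch could be *for the target at hand*. Minimax lower bounds do not settle it, because they concern the hardest target in a class, whereas adaptivity is meant to exploit easy targets. Nor does counting modes: a target may have clusters at many scales, lie near a curve, or carry a light and widely spread tail.

We show that, for the Gaussian (RBF) kernel, one spectrum accounts for all of these effects up to a factor depending only on the dimension. It is the spectrum of the same kernel with its lengthscale multiplied by $\sqrt2$. The lower bound is a short rank argument. The main result is that this bound can always be nearly attained.

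**Contributions**

1. **A lower bound that is tight for every target.** For the Gaussian kernel and convex weights, the smallest batch size $n_*$ satisfies $n_{\rm spec}\le n_*\le(1+2^{(d+1)/3})^3n_{\rm spec}+7$, where $n_{\rm spec}$ is an explicit function of the spectrum. There is no assumption on the target and no loss in tolerance (Theorem 1).
2. **Posteriors, rewards and constraints.** On a finite pool, convex programming and recombination compete with the smallest batch reaching a prescribed reward. For Gaussian-kernel posteriors, this costs an additive term in the number of observations and a slightly larger tolerance. Averaging over hyperparameters costs a further factor that depends on the spread of the lengthscales (Theorem 2).
3. **Sharp dependence on dimension.** Two targets with identical spectra can have smallest batch sizes whose ratio approaches $2^d$ (Theorem 3).
4. **Room for improvement.** When AdaBatAL's parameters are chosen so that its error bound certifies the tolerance, its batch can exceed the optimum by an unbounded factor (Proposition 2).

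## 2 Background

**Kernel quadrature.** For a kernel $K$, the maximum mean discrepancy is defined by
$$\mathrm{MMD}_K^2(\mu,\nu)=\iint K\,d(\mu-\nu)\,d(\mu-\nu).$$
It equals the worst integration error over the unit ball of the reproducing kernel Hilbert space (RKHS). A *batch* is a finitely supported probability measure. A *pool* is a target $\mu=\sum_{i=1}^Np_i\delta_{x_i}$ with distinct points and positive weights. We identify batches on the pool with vectors $w$ in the simplex $\Delta_N$, and write $|w|_0$ for the batch size.

**AdaBatAL.** Point $x_i$ is feasible with probability $q_i$ and has reward $g_i$. The LP maximizes $(g\odot q)^\top w$ over $w\in\Delta_N$, where $\odot$ is the entrywise product, subject to $q^\top w\ge q^\top p$ and
$$\Big|\sum_i(w_i-p_i)\psi_j(x_i)\Big|\le\epsilon_{\rm LP}\sqrt{\lambda_j/r},\qquad j=1,\dots,r.\tag{1}$$
Here $(\lambda_j,u_j)$ are leading eigenpairs of the Gram matrix on a subset $X_{\rm nys}$ of the pool, and $\psi_j=u_j^\top K(X_{\rm nys},\cdot)$. Put
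$$\epsilon_{\rm nys}^2=\max_i\Big[K(x_i,x_i)-\sum_{j\le r}\psi_j(x_i)^2/\lambda_j\Big].$$
Adachi et al. show that the MMD is at most $2\epsilon_{\rm nys}+\epsilon_{\rm LP}$. Discarding infeasible points adds at most $\epsilon_{\rm vio}\max_iK(x_i,x_i)^{1/2}$ to the expected error for a unit-norm integrand, where $\epsilon_{\rm vio}=1-q^\top p$. This last step applies to any $w\in\Delta_N$ with $q^\top w\ge q^\top p$, including the batches constructed below.

**The square-root kernel.** For $\Lambda\succ0$, let $K_\Lambda(x,y)=\exp(-(x-y)^\top\Lambda(x-y))$. Unless stated otherwise we take $K=K_I$, which covers all lengthscales by a linear change of variables. The entrywise square root $G=\sqrt K$ is again a Gaussian kernel. Let $\phi$ be its feature map, and set
$$\Sigma_\nu=\int\phi(x)\otimes\phi(x)\,d\nu(x).$$
Since $\langle\phi(x),\phi(y)\rangle^2=K(x,y)$,
$$\mathrm{MMD}_K(\mu,\nu)=\|\Sigma_\mu-\Sigma_\nu\|_{\rm HS},\tag{2}$$
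where HS denotes the Hilbert–Schmidt norm.

**In summary.** A batch of $n$ points approximates $\Sigma_\mu$ by an operator of trace one and rank at most $n$. Few such operators come from batches, and we determine how much this restriction costs.

## 3 Smallest Batch Sizes

### 3.1 Problem Setting

Let $\mu$ be a Borel probability measure on $\mathbb R^d$ and let $\epsilon>0$. Define $n_*(\mu,\epsilon)$ as the smallest size of a batch $\nu$ with points in $\operatorname{supp}\mu$ and $\mathrm{MMD}_K(\mu,\nu)\le\epsilon$.

The *square-root spectrum* of $\mu$ is the sequence $s_1\ge s_2\ge\cdots$ of eigenvalues of $\Sigma_\mu$. It sums to one. For a pool, its nonzero terms are the eigenvalues of the matrix $[\sqrt{p_ip_j}\,G(x_i,x_j)]$. Set
$$\tau_n=\sum_{j>n}s_j,\qquad L_n=\frac{\tau_n^2}{n}+\sum_{j>n}s_j^2,\qquad n_{\rm spec}(\mu,\epsilon)=\min\{n\ge1:L_n\le\epsilon^2\}.$$

### 3.2 Recombination via the Square-Root Kernel

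The following result turns a low-rank approximation of $G$ into a batch for $K$. It allows two different lengthscales, which we need in §3.4.

**Proposition 1.** *Let $0\prec\Lambda\preceq\Lambda_*$ and $\kappa\ge\det\Lambda_*/\det\Lambda$. Let $\phi$ be the feature map of $\sqrt{K_\Lambda}$, let $P$ be an orthogonal projection of rank at most $\ell$, and put $h_i=\|(I-P)\phi(x_i)\|^2$. Suppose $w^0\in\Delta_N$ satisfies $h^\top w^0\le H$, where $H>0$.*

*For any $\alpha\in(0,1)$, any $M>0$, and any $e$ linear functionals, there is a $w\in\Delta_N$ that agrees with $w^0$ on these functionals and satisfies*
$$|w|_0\le\frac{2^{d+1}\kappa\ell}{(1-\alpha)^2}+\frac{e+2}{1-\alpha}+M,\qquad \mathrm{MMD}^2_{K_{\Lambda_*}}(w,w^0)\le\frac{H^2}{\alpha^2M}.$$

The proof is in Appendix A. When $\Lambda_*=\Lambda$, it has three steps:

1. A feature of $K$ is $\phi(x)\otimes\phi(x)$. Removing the range of $P$ from both factors *squares* the residual.
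2. The removed part has infinite rank. However, its compression to the span of the features of $K$ has trace at most $2^{d+1}\ell$, so few test functions capture its large eigenvalues.
3. Recombination preserves these test functions while keeping the remaining error at the Monte Carlo level.

### 3.3 Batch Size Bounds

**Theorem 1.** *Let $K$ be the Gaussian kernel on $\mathbb R^d$ and let $\mu$ be any Borel probability measure.*

*(i) Every batch $\nu$ with at most $n$ points, placed anywhere in $\mathbb R^d$, has $\mathrm{MMD}_K^2(\mu,\nu)\ge L_n$.*

*(ii) With $\Gamma_d=(1+2^{(d+1)/3})^3$, for every $\epsilon>0$,*
$$n_{\rm spec}(\mu,\epsilon)\le n_*(\mu,\epsilon)\le\Gamma_d\,n_{\rm spec}(\mu,\epsilon)+7.$$

*(iii) If $\mu$ is a pool, the upper bound is met by a batch that also satisfies $q^\top w=q^\top p$ and $(g\odot q)^\top w=(g\odot q)^\top p$.*

The proof is in Appendix B. We have $\Gamma_2=27$, and $\Gamma_d=(2+o(1))2^d$ as $d\to\infty$. The constant does not depend on the pool size, its diameter, the lengthscale or the tolerance. By (i), moving points off the pool also saves at most a factor $O(2^d)$.

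### 3.4 Posterior Covariances, Rewards and Unknown Constraints

AdaBatAL uses the posterior covariance as its kernel and, for active learning, averages it over hyperparameters. Let $z_1,\dots,z_m$ be the observed inputs. For $\theta$ in a finite set $\Theta$, let $C_\theta$ be the posterior covariance for the prior $K_{\Lambda_\theta}$ and noise variance $\sigma_\theta^2\ge0$. Put $C=\sum_\theta\pi_\theta C_\theta$ for a probability vector $\pi$. Kernel amplitudes can be absorbed into $\pi$, the noise variances and $\epsilon$.

Choose $\Lambda_*$ with $\Lambda_*\succeq\Lambda_\theta$ for all $\theta$, and let $\kappa=\max_\theta\det\Lambda_*/\det\Lambda_\theta$. For a single Gaussian process we can take $\kappa=1$. Given a reward level $R$, call $w\in\Delta_N$ *admissible* if
$$\mathrm{MMD}_C(w,p)\le\epsilon,\qquad q^\top w\ge q^\top p,\qquad(g\odot q)^\top w\ge R.\tag{3}$$

**Theorem 2.** *Suppose an admissible batch exists on the pool, and let $n_R$ be the smallest size of one. Let $\eta>0$. At most $|\Theta|n_R$ convex feasibility problems, followed by one application of Proposition 1, produce a $w\in\Delta_N$ that satisfies the last two conditions in (3) and*
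$$\mathrm{MMD}_C^2(w,p)\le(1+\eta)\epsilon^2,\qquad |w|_0\le2^{d+3}\kappa(n_R+m)+\frac{16\sqrt\kappa}{\eta}n_R+10.$$
*If $C=K$ is a single prior kernel, so that $m=0$ and $\kappa=1$, the size bound holds with $n_{\rm spec}(\mu,\epsilon)$ in place of $n_R$.*

The proof is in Appendix C. The choice $\eta=2^{-d}$ does not change the order of the bound. The last assertion says that, under the prior kernel, even the largest reward available within the tolerance needs only $O(2^dn_{\rm spec})$ points, given this small relaxation.

### 3.5 How to Construct the Batch

For Theorem 1 on a pool, the procedure is:

1. Diagonalize the weighted Gram matrix of $G$ to obtain $n_{\rm spec}$ and $P$.
2. Diagonalize the $N\times N$ matrix $T$ in (5) to obtain the test functions.
3. Run at most $N$ elimination steps, as in Appendix A.3.

The procedure is deterministic and uses polynomially many standard matrix operations in exact arithmetic.

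## 4 Related Work

**Positive kernel quadrature.** AdaBatAL builds on the recombination bounds of Hayakawa et al. (2022). Hayakawa (2026) treats positive reweighting of a random pool. The strongest general bound we know is due to Neumayer, Schäfer and Ullrich (2026). They show that $O(n)$ positively weighted points achieve squared error $n^{-1}\sum_{j>n}\lambda_j$, where $\lambda_j$ are the eigenvalues of $K$ under $\mu$.

That bound is optimal over all kernels with a given spectrum, but not for each target. For example, put mass $1-\epsilon/2$ at one point and spread the rest over very many distant points. The bound then requires $n$ to be about $1/(2\epsilon)$, while the heavy point alone meets the tolerance. Theorem 1 is two-sided for every target.

**Lower bounds by rank.** For polynomial cubature, the rank of a moment matrix bounds the number of nodes from below (Stroud, 1971), and Tchakaloff's theorem bounds it from above. At high degree the two bounds differ by about $2^d$. Theorem 1 is a counterpart that holds at every positive tolerance and for arbitrary measures.

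Ma, Wu and Yang (2024) use low-rank approximation of trigonometric moment matrices to obtain minimax orders for approximating univariate Gaussian mixtures. Krieg and Vybíral (2023) derive integration lower bounds from squared kernels. Theorem 1(i) follows this line of argument, and our contribution is its converse. Since $\mathrm{MMD}_K$ is proportional to the $L^2$ distance between Gaussian location mixtures, Theorem 1 also determines, up to $O(2^d)$, how many components each individual mixture needs in $L^2$.

**Tools.** Kapralov et al. (2023) compare structured and unstructured low-rank approximation of positive semidefinite Toeplitz matrices, with logarithmic rank overhead and an additive error. The Gaussian integral in Lemma 1 has a counterpart in quantum optics, where the dual of an attenuator is a multiple of an amplifier (Ivan et al., 2011). Our elimination step adapts iterated rounding (Beck and Fiala, 1981; Bansal, 2019). Neumayer et al. use a compression step for the same purpose, and we claim no novelty for it.

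## 5 Examples

### 5.1 Necessity of the Factor $2^d$

**Theorem 3.** *For $d,k\ge1$, let $n_k=\binom{k-1+d}{d}$ and $N_k=\binom{2k-1+d}{d}$. There are $\epsilon>0$ and two pools $\mu,\mu'$ in $\mathbb R^d$ with the same square-root spectrum such that*
$$n_*(\mu',\epsilon)\le n_k,\qquad n_*(\mu,\epsilon)=N_k.$$
*Even with arbitrary locations and signed weights, $\mu$ needs at least $N_k/(d+1)$ points.*

The proof is in Appendix D. Since $N_k/n_k\to2^d$ as $k\to\infty$, Theorems 1 and 3 give
$$2^d\le\sup_{\mu,\epsilon}\frac{n_*(\mu,\epsilon)}{n_{\rm spec}(\mu,\epsilon)}\le(2+o(1))\,2^d.$$
No other function of this spectrum and $\epsilon$ can bracket $n_*$ within a ratio below $2^d$.

### 5.2 Suboptimality of the Certified LP

**Proposition 2.** *Let $d=1$, $\epsilon\in(0,1)$, and let $N$ be even. There is a uniformly weighted pool of $N$ points with $n_*(\mu,\epsilon)\le\lceil\epsilon^{-2}\rceil$ and the following property for the kernel $K$. Whenever $2\epsilon_{\rm nys}+\epsilon_{\rm LP}\le\epsilon$, every $w\in\Delta_N$ satisfying (1) has $|w|_0\ge\sqrt N/3$.*

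The proof is in Appendix E. The statement covers every feasible point, so it holds for any reward and any LP solver.

## 6 Discussion and Limitations

In fixed dimension, the certified batch size of AdaBatAL can be improved by an unbounded factor. For the Gaussian prior kernel, Theorem 1 leaves only a constant factor to gain on any target.

The law does not extend to all kernels. Take $K=e^{-2|x-y|}$ and $N$ equally weighted points on a line with spacing $t\to0$. Then $L_1=O(t^2)$. A tent function at an omitted point has RKHS norm $O(t^{-1/2})$, so omitting any point costs an error of order at least $\sqrt t$. At $\epsilon=t^{3/4}$, we therefore have $n_{\rm spec}=1$ but $n_*=N$.

A factor $2+o(1)$ remains between Theorems 1 and 3. We do not show that the dependence on $m$, $\kappa$ or $\eta$ in Theorem 2 is optimal. Our results concern quadrature precision, and do not address regret, prediction error or floating-point stability.

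# Appendix

We use two standard facts. Entrywise products of positive semidefinite matrices are positive semidefinite (Schur). Positive Hilbert–Schmidt operators $A,B$ with decreasing eigenvalues $a_j,b_j$ satisfy the Hoffman–Wielandt inequality
$$\|A-B\|_{\rm HS}^2\ge\sum_j(a_j-b_j)^2.\tag{4}$$

## A Proof of Proposition 1

Let $\mathbf G$ and $\mathbf K$ be the Gram matrices of $\sqrt{K_\Lambda}$ and $K_{\Lambda_*}$ on the pool. Both are positive definite. Let $\mathbf J$ be the Gram matrix of $\exp(-(x-y)^\top(\Lambda_*-\Lambda)(x-y))$, which is positive semidefinite with unit diagonal. Put $\mathbf E=\mathbf G\odot\mathbf J$, so that $\mathbf K=\mathbf G\odot\mathbf E$.

### A.1 A Trace Inequality

**Lemma 1.** *If $0\preceq\mathbf G_1\preceq\mathbf G$ and $\operatorname{rank}\mathbf G_1\le\ell$, then*
$$\operatorname{tr}\big(\mathbf K^{-1}(\mathbf G_1\odot\mathbf E)\big)\le2^d\kappa\ell.$$

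*Proof.* The matrix $\mathbf G_1$ is a sum of at most $\ell$ matrices $uu^\top\preceq\mathbf G$. It suffices to treat one of them, for which $u^\top\mathbf G^{-1}u\le1$.

The kernels behind $\mathbf G,\mathbf E,\mathbf K$ are the characteristic functions of
$$\mathcal N(0,\Lambda),\qquad\mathcal N(0,2\Lambda_*-\Lambda),\qquad\mathcal N(0,2\Lambda_*).$$
Call their densities $\rho,\rho',\rho_*$, so that $\rho_*$ is the convolution of $\rho$ and $\rho'$.

Suppose $c\in\mathbb C^N$ has entries $c_j=\int e^{\mathrm i\xi\cdot x_j}F(\xi)\,d\xi$. Cauchy–Schwarz gives $|a^*c|^2\le(a^*\mathbf Ka)\int|F|^2/\rho_*$ for every $a\in\mathbb C^N$. Taking $a=\mathbf K^{-1}c$ yields
$$c^*\mathbf K^{-1}c\le\int|F|^2/\rho_*.$$

Now set $\beta=\mathbf G^{-1}u$ and $F(\omega)=\rho(\omega)\sum_j\beta_je^{-\mathrm i\omega\cdot x_j}$. Then
$$u_j=\int e^{\mathrm i\omega\cdot x_j}F(\omega)\,d\omega,\qquad\int|F|^2/\rho=\beta^\top\mathbf G\beta\le1.$$
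The vector $c(\omega')$ with entries $u_je^{\mathrm i\omega'\cdot x_j}$ is represented by $F(\cdot-\omega')$, and
$$uu^\top\odot\mathbf E=\int c(\omega')c(\omega')^*\rho'(\omega')\,d\omega'.$$
By Tonelli's theorem,
$$\operatorname{tr}\big(\mathbf K^{-1}(uu^\top\odot\mathbf E)\big)\le\int\frac{|F(\omega)|^2}{\rho(\omega)}\left[\int\frac{\rho(\omega)\rho'(\xi-\omega)}{\rho_*(\xi)}\,d\xi\right]d\omega.$$

The inner integrand is the conditional density at $\omega$ of the first of two independent Gaussian vectors, given that their sum is $\xi$. It therefore equals $\gamma(\omega-\Lambda(2\Lambda_*)^{-1}\xi)$ for a fixed centered Gaussian density $\gamma$. Its integral over $\xi$ is $\det(2\Lambda_*)/\det\Lambda\le2^d\kappa$. ∎

### A.2 Test Functions

Let $\mathbf G_1$ and $\mathbf G_2$ be the Gram matrices of the vectors $P\phi(x_i)$ and $(I-P)\phi(x_i)$. Then $\mathbf G=\mathbf G_1+\mathbf G_2$, and $\mathbf G_2$ has diagonal $h$. Define
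$$T=I-\mathbf K^{-1/2}(\mathbf G_2\odot\mathbf G_2\odot\mathbf J)\mathbf K^{-1/2}.\tag{5}$$
By Schur's theorem, the matrix
$$\mathbf K-\mathbf G_2\odot\mathbf G_2\odot\mathbf J=(\mathbf G_1\odot\mathbf G_1+2\,\mathbf G_1\odot\mathbf G_2)\odot\mathbf J$$
lies between $0$ and $2\,\mathbf G_1\odot\mathbf E$. Hence $0\preceq T\preceq I$, and Lemma 1 gives $\operatorname{tr}T\le2^{d+1}\kappa\ell$.

Let $V$ be the span of the eigenvectors of $T$ with eigenvalue above $1-\alpha$. Then
$$\dim V\le\frac{2^{d+1}\kappa\ell}{1-\alpha}.$$
Let $k_i$ be the $i$th column of $\mathbf K^{1/2}$, and let $v_i$ be its projection onto $V^\perp$. We have
$$\alpha\|v_i\|^2\le k_i^\top(I-T)k_i=h_i^2.$$
Set $b_i=h_i/\sqrt\alpha$ and $B=H/\sqrt\alpha$, so that $\|v_i\|\le b_i$ and $b^\top w^0\le B$.

Let $A$ be the matrix whose rows are $\mathbf 1^\top$, $b^\top$, the $e$ prescribed functionals, and the coordinates in $V$ of $w\mapsto\sum_iw_ik_i$. It has $r=\dim V+e+2$ rows. Whenever $Aw=Aw^0$,
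$$\mathrm{MMD}^2_{K_{\Lambda_*}}(w,w^0)=\Big\|\sum_i(w_i-w_i^0)v_i\Big\|^2.\tag{6}$$

### A.3 Elimination

Put $c=B/M$. On the set $\{w\ge0:Aw=Aw^0\}$, define
$$\Phi(w)=\alpha\Big\|\sum_i(w_i-w_i^0)v_i\Big\|^2+\sum_ib_iw_i\,(c-b_iw_i)_+.$$
Then $\Phi(w^0)\le cB$. Start from $w=w^0$, and let $\mathcal F=\{i:w_i>0,\ b_iw_i<c\}$.

Suppose $(1-\alpha)|\mathcal F|>r$. The space $Y$ of vectors supported on $\mathcal F$ and annihilated by $A$ then has dimension greater than $\alpha|\mathcal F|$. We claim that it contains a nonzero $y$ with
$$\alpha\Big\|\sum_iy_iv_i\Big\|^2\le\sum_ib_i^2y_i^2.\tag{7}$$

If some nonzero $y\in Y$ has $b\odot y=0$, both sides vanish. Otherwise, choose a basis of $Y$ whose images under $y\mapsto b\odot y$ are orthonormal. The matrix with columns $v_i/b_i$ for $i\in\mathcal F$, read as zero when $b_i=0$, has squared Frobenius norm at most $|\mathcal F|$. Thus the values $\|\sum_iy_iv_i\|^2$ sum to at most $|\mathcal F|$ over the basis. One of them is at most $1/\alpha$, which proves the claim.

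Consider the segment of points $w+ty$ whose coordinates in $\mathcal F$ remain nonnegative and satisfy $b_i(w_i+ty_i)\le c$. It is bounded because $\mathbf 1^\top y=0$. By (7), $\Phi$ is a concave quadratic on it, so at one endpoint $\Phi$ is no larger than $\Phi(w)$. Move to that endpoint. At least one index leaves $\mathcal F$, and none enters.

After at most $N$ steps, $|\mathcal F|\le r/(1-\alpha)$. Every other index in the support has $b_iw_i\ge c$, so there are at most $B/c=M$ of them. This proves the size bound. Finally, (6) is at most
$$\frac{\Phi(w)}\alpha\le\frac{cB}\alpha=\frac{H^2}{\alpha^2M}.\qquad∎$$

## B Proof of Theorem 1

**Lower bound.** The operator $\Sigma_\nu$ has at most $n$ nonzero eigenvalues $t_1\ge\dots\ge t_n$, and they sum to one. Hence $\sum_{j\le n}(t_j-s_j)=\tau_n$. By (2), (4) and Cauchy–Schwarz,
$$\mathrm{MMD}_K^2(\mu,\nu)\ge\sum_{j\le n}(t_j-s_j)^2+\sum_{j>n}s_j^2\ge L_n.$$
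This proves (i) and the lower bound in (ii).

**Upper bound for pools.** Let $n=n_{\rm spec}$, and let $P$ project onto $n$ leading eigenvectors of $\Sigma_\mu$. Then $h^\top p=\tau_n\le\epsilon\sqrt n$. Write $a=2^{(d+1)/3}$. Apply Proposition 1 with the two functionals $q$ and $g\odot q$, and with
$$w^0=p,\quad\kappa=1,\quad\ell=n,\quad H=\epsilon\sqrt n,\quad\alpha=\frac1{1+a},\quad M=\frac n{\alpha^2}.$$
The squared error is at most $\epsilon^2$. The size is at most
$$a(1+a)^2n+4(1+1/a)+(1+a)^2n\le\Gamma_dn+7.$$
This proves (iii), and (ii) for pools. The argument used only $\tau_n\le\epsilon\sqrt n$.

**General targets.** For $n=n_{\rm spec}$ we have $\tau_n<\epsilon\sqrt n$, because $\tau_n>0$ implies $\sum_{j>n}s_j^2>0$. The empirical measure $\hat\mu$ of $N$ independent samples satisfies $\mathbb E\,\mathrm{MMD}_K^2(\hat\mu,\mu)\le1/N$. So there are pools $\hat\mu$ in $\operatorname{supp}\mu$ for which $\zeta=\mathrm{MMD}_K(\hat\mu,\mu)$ is arbitrarily small.

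Both operators have trace one, so (4) and Cauchy–Schwarz on the first $n$ eigenvalues give
$$\tau_n(\hat\mu)\le\tau_n(\mu)+\sqrt n\,\mathrm{MMD}_K(\hat\mu,\mu).\tag{8}$$
For small $\zeta$, the right side is at most $(\epsilon-\zeta)\sqrt n$. Apply the pool case to $\hat\mu$ with tolerance $\epsilon-\zeta$, and use the triangle inequality. ∎

## C Proof of Theorem 2

**The convex problems.** Fix $\theta$ and $n$, and define $\phi$ and $\Sigma$ using $\sqrt{K_{\Lambda_\theta}}$. Let $Q_0$ project onto the orthogonal complement of $\phi(z_1),\dots,\phi(z_m)$. Obtain $Q$ from $Q_0$ by also removing $n$ leading eigenvectors of $Q_0\Sigma_\mu Q_0$, or its whole range if its rank is smaller. Then $I-Q$ has rank at most $n+m$. Put $h_i=\|Q\phi(x_i)\|^2$.

For $n=1,2,\dots$ and each $\theta$, look for $w^0$ such that
$$w^0\text{ is admissible},\qquad h^\top w^0\le2\epsilon\sqrt n.\tag{9}$$
These conditions are convex. Stop at the first solution.

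**The search stops by $n=n_R$.** Let $w^*$ be admissible with $n=n_R$ points. Since $\mathrm{MMD}_C^2$ is an average, some $\theta$ has $\mathrm{MMD}_{C_\theta}(w^*,p)\le\epsilon$. The variational formula for posterior variance, together with (2), gives
$$\mathrm{MMD}^2_{C_\theta}(w^*,p)=\min_{\beta\in\mathbb R^m}\Big\{\Big\|\Sigma_{w^*}-\Sigma_\mu-\sum_j\beta_j\,\phi(z_j)\otimes\phi(z_j)\Big\|_{\rm HS}^2+\sigma_\theta^2\|\beta\|^2\Big\}.$$
Multiplying by $Q_0$ on both sides removes the sum over $j$ and does not increase the norm. Hence
$$\|Q_0(\Sigma_{w^*}-\Sigma_\mu)Q_0\|_{\rm HS}\le\epsilon.$$

The operator $Q_0\Sigma_{w^*}Q_0$ has rank at most $n$, so (4) implies $\|Q\Sigma_\mu Q\|_{\rm HS}\le\epsilon$. The triangle inequality then gives $\|Q\Sigma_{w^*}Q\|_{\rm HS}\le2\epsilon$. Using the rank bound again,
$$h^\top w^*=\operatorname{tr}(Q\Sigma_{w^*}Q)\le2\epsilon\sqrt n.$$
Thus $w^*$ solves (9).

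**Compression.** Apply Proposition 1 to the solution $w^0$ that was found, with
$$\Lambda=\Lambda_\theta,\quad P=I-Q,\quad\ell=n+m,\quad H=2\epsilon\sqrt n,\quad\alpha=\tfrac12,\quad M=16\sqrt\kappa\,n/\eta.$$
Preserve the three functionals $q$, $g\odot q$ and $\mathbf C(w^0-p)$, where $\mathbf C$ is the Gram matrix of $C$. Since $n\le n_R$, we obtain the stated size, and
$$\mathrm{MMD}^2_{K_{\Lambda_*}}(w,w^0)\le\eta\epsilon^2/\sqrt\kappa.$$

For every $\theta'\in\Theta$, the density of $\mathcal N(0,2\Lambda_{\theta'})$ is at most $\sqrt\kappa$ times that of $\mathcal N(0,2\Lambda_*)$. Therefore $C_{\theta'}\preceq K_{\Lambda_{\theta'}}\preceq\sqrt\kappa\,K_{\Lambda_*}$, and so $\mathrm{MMD}_C^2(w,w^0)\le\eta\epsilon^2$. The third functional removes the cross term, which gives
$$\mathrm{MMD}_C^2(w,p)=\mathrm{MMD}_C^2(w,w^0)+\mathrm{MMD}_C^2(w^0,p)\le(1+\eta)\epsilon^2.$$

**The prior kernel.** Let $n=n_{\rm spec}$ and take any admissible $w^0$. By (8), $\tau_n(w^0)\le2\epsilon\sqrt n$. Repeat the compression with $P$ projecting onto $n$ leading eigenvectors of $\Sigma_{w^0}$. ∎

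## D Proof of Theorem 3

Write $n=n_k$ and $N=N_k$, and let $v(y)=(y^a)_{|a|\le2k-1}\in\mathbb R^N$. Choose $y_1,\dots,y_N\in\mathbb R^d$ so that the vectors $v(y_i)$ form a basis.

**Choice of weights.** Let $r$ be the largest integer with $r(d+1)<N$. Let $Z\subset\mathbb R^N$ be the union of:

- the hyperplanes spanned by $N-1$ of the $v(y_i)$;
- the closure of the set of sums $\sum_{j\le r}c_jv(\xi_j)$, with $c_j\in\mathbb R$ and $\xi_j\in\mathbb R^d$.

The second set lies in a proper algebraic set, because $N$ polynomials in fewer than $N$ variables are algebraically dependent. Thus $Z$ is a closed cone of measure zero. There is therefore a nonempty, relatively open set $U\subset\Delta_N$ of positive weights on which $\sum_ip_iv(y_i)$ stays a fixed positive distance from $Z$.

For $p\in U$ and small $t>0$, set
$$\mu=\sum_ip_i\delta_{ty_i},\qquad\epsilon=t^{2k-1/2}.$$
All estimates below are uniform over $U$.

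**The pool $\mu$ needs many points.** The functions $f_a(x)=x^ae^{-|x|^2}$ belong to the RKHS, since $K(x,y)=\sum_a2^{|a|}f_a(x)f_a(y)/a!$. Suppose a signed rule $\nu=\sum_jc_j\delta_{\xi_j}$ has error at most $\epsilon$. Then
$$t^{-|a|}\int f_a\,d(\nu-\mu)=O(t^{1/2})\qquad\text{for }|a|\le2k-1.$$
It follows that
$$\sum_jc_je^{-|\xi_j|^2}v(\xi_j/t)=\sum_ip_iv(y_i)+O(t^{1/2}).$$
If $\nu$ uses a proper subset of the pool, or at most $r$ arbitrary points, the left side lies in $Z$. This is impossible for small $t$, which proves both lower bounds.

**Its spectral tail is small.** We may take $\phi(x)=e^{-|x|^2/2}(x^a/\sqrt{a!})_a$. Removing the $n$ coordinates with $|a|<k$ leaves squared norm
$$e^{-|x|^2}\sum_{j\ge k}\frac{|x|^{2j}}{j!}\le|x|^{2k}.$$
Since $\tau_n$ is the least residual trace over rank-$n$ projections, $\tau_n=O(t^{2k})$. Hence $L_n\le2\tau_n^2<\epsilon^2$ for small $t$. Fix such a $t$.

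**A second pool with the same spectrum.** Let $\mathbf G$ be the Gram matrix of $G$ on the points $ty_i$. The discriminant of the characteristic polynomial of $\operatorname{diag}(p)\mathbf G$ is a homogeneous polynomial in $p$. It is not identically zero: for $p_i=u^i$ with small $u>0$, the $j$th eigenvalue lies between $\lambda_{\min}(\mathbf G)u^j$ and $\lambda_{\max}(\mathbf G)u^j$. We may therefore choose $p\in U$ so that $s_1>\dots>s_N>0$.

Take $N$ new points whose mutual distances tend to infinity. Their Gram matrix $\mathbf G'$ tends to $I$. The ordered eigenvalues of $\operatorname{diag}(p')^{1/2}\mathbf G'\operatorname{diag}(p')^{1/2}$ depend smoothly on $(p',\mathbf G')$ near $(s,I)$, and equal $p'$ when $\mathbf G'=I$. By the implicit function theorem, there are positive weights $p'\to s$ for which the spectrum is exactly $s$. Taking traces shows that they sum to one. Call this pool $\mu'$.

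Give its first $n$ points the weights $s_j+\tau_n/n$. The Gram matrix of $K$ also tends to $I$, so the squared error of this batch tends to $L_n<\epsilon^2$. For sufficiently distant points, $n_*(\mu',\epsilon)\le n$. ∎

## E Proof of Proposition 2

An empirical measure of $n$ independent samples has expected squared MMD at most $1/n$. This gives $n_*\le\lceil\epsilon^{-2}\rceil$.

Arrange the pool in $N/2$ pairs whose within-pair kernel values $c_j\in(0,0.1)$ are distinct. As the pairs move apart, the Gram matrix tends to a block-diagonal matrix with simple eigenvalues $1\pm c_j$. Each limiting eigenvector has two nonzero entries, both of magnitude $1/\sqrt2$. Separate the pairs far enough that:

- every eigenvalue is at least $0.8$;
- every unit eigenvector has an entry whose square is at least $0.4$;
- every row of the eigenvector matrix has $\ell_1$ norm at most $1.5$.

The hypothesis gives $\epsilon_{\rm nys}^2<1/4$. A point outside $X_{\rm nys}$ has residual at least the smallest eigenvalue, so $X_{\rm nys}$ must be the whole pool. Omitting an eigenpair leaves residual at least $0.8\times0.4>1/4$ at some point, so all $N$ eigenpairs must be used.

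On the pool, $\psi_j=\lambda_ju_j$. Since $\epsilon_{\rm LP}<1$, (1) implies $|u_j^\top(w-p)|\le1/\sqrt{0.8N}$ for every $j$. Consequently, for every $i$,
$$w_i\le\frac1N+\frac{1.5}{\sqrt{0.8N}}\le\frac3{\sqrt N}.$$
The weights sum to one, so $|w|_0\ge\sqrt N/3$. ∎
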